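\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\ri}{{\rm i}}
\newcommand{\nH}[1]{\|#1\|_{\mathcal H}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}

\title{On the Persistence of Spectral Bias in Multi-scale Neural Networks with Tanh, ReLU and B-spline Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-scale deep neural networks (MscaleDNNs) feed scaled copies of the input to parallel sub-networks in order to learn high frequencies quickly. For two layers and the sine activation, this effect has been explained with the neural tangent kernel (NTK). We prove that the explanation does not extend to three other standard activations. We consider regression on the unit ball of $\R^d$, with any fixed depth and standard Gaussian weights and biases. In the NTK model with a stable step size, learning all plane waves of frequency up to $K$ to a small fixed accuracy takes at least $\exp(cK^{2/3})$ gradient steps for tanh, $cK^{d+1}$ steps for ReLU, and $cK^{d+2k+1}$ steps for the $C^k$ B-spline, $k\ge1$. These bounds hold for every number, size and weighting of the scales, except that the last one loses a logarithm of the largest scale when $d=2$. A network without scaling attains each bound with another constant in place of $c$. For tanh we also characterize the targets that this model learns, up to polynomial changes in the number of steps, by Gevrey regularity in a hyperbolic metric. Finally, we prove the tanh lower bound without linearization, for gradient flow on a wave packet target and finite networks of subexponential size whose initial output is subtracted. A two-layer network learns the same target in polynomial time once a constant coordinate is appended to the input before scaling.
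\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) are widely used to approximate functions and solutions of partial differential equations. For oscillatory problems, a basic obstacle is their spectral bias: gradient descent removes the low frequency part of the error long before the high frequency part \cite{Rahaman,XuFP}. A popular remedy is the multi-scale DNN (MscaleDNN) \cite{CaiXu,LiuCaiXu}, reviewed in \cite{XuZhangCai}. It is a sum of sub-networks with inputs $\alpha_0x,\dots,\alpha_sx$. A wave of frequency $K$ in $x$ has frequency $K/\alpha_j$ in $y=\alpha_jx$, so the sub-network with $\alpha_j\approx K$ sees a low frequency target and is expected to learn it quickly.

Wang, Yuan, Liu, Zhang and Cai \cite{Wang} gave this reasoning a mathematical form for two layers and the sine activation. From the neural tangent kernel (NTK) \cite{Jacot} on an infinite domain, they derived a diffusion equation for the error in the frequency variable, with coefficients that cover a wider band as scales are added. They named deeper networks, and the ReLU and sigmoid activations, as the next cases to be studied.

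We study those cases, together with the B-spline activation recommended in \cite{LiuCaiXu}, and find a different answer. Scaling lowers the frequency by a factor $\alpha$, but it also enlarges the domain by that factor. A sine neuron oscillates on all of the enlarged domain. A saturating neuron $\sigma(u)$, with $u=w\cdot y+b$, varies only where $u$ is of order one. There the radial derivative
\begin{equation}\label{key}
y\cdot\nabla_yu=u-b
\end{equation}
is of order one as well, however large $w$ and $y$ are. Scaling the input therefore gives no additional resolution along rays from the origin. We show that this fact controls the training speed at every fixed depth. Our results concern the unit ball and standard Gaussian initialization, and are as follows.
\begin{enumerate}
\item[i)] In the NTK model with tanh, we bound the training error of an arbitrary target from above and from below by one explicit approximation functional (Theorem~\ref{thm:model}). The functional measures Gevrey regularity with respect to $\alpha^{-1}\nabla$ and $x\cdot\nabla$, where $\alpha$ is the largest scale. It shows, for example, that scales do help with a point singularity at the origin.
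\item[ii)] In the NTK model with a stable step size, no choice of scales improves the order of growth of the number of steps needed to learn plane waves of frequency up to $K$ to a small fixed accuracy (Theorem~\ref{thm:main}). This number is $\exp(\Theta(K^{2/3}))$ for tanh, $\Theta(K^{d+1})$ for ReLU and $\Theta(K^{d+2k+1})$ for the $C^k$ B-spline, $k\ge1$. For B-splines in $d=2$, the lower bound loses a logarithm of the largest scale.
\item[iii)] For tanh and a wave packet target, the exponential lower bound also holds for the nonlinear gradient flow of finite networks whose initial output is subtracted, up to a factor polynomial in their size and scales (Theorem~\ref{thm:finite}). A two-layer network of polynomial width with input $K(x,1)$ learns the same target in polynomial time.
\end{enumerate}

For networks without scaling, kernel spectra have been studied for ReLU in \cite{Basri,BiettiBach}, for ReLU powers in \cite{ZZZZ,He}, and for tanh in \cite{Murray}. The polynomial exponents above are the ones expected from that work. What is new in ii) is that the lower bounds are uniform over multi-scale architectures. It has long been known that sigmoidal kernels are not stationary \cite{Williams} and that biases should be spread in proportion to the weights \cite{NguyenWidrow}. The benefit of scaling both is demonstrated in \cite{ZZZZ}; see also \cite{He,RepNN}. Appending a constant coordinate is a form of that known device. We are not aware of an earlier proof that scaling the input alone cannot replace it, or of a characterization like i).

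Our proofs use the Radon representation of ridge superpositions, as in \cite{Candes}. The regularity classes resemble the weighted analytic classes of \cite{BabuskaGuo}. The lower bound in iii) is a flat landscape argument in the spirit of \cite{Shamir}, and the upper bound is a standard lazy training argument \cite{Chizat,JiTelgarsky}.

Section~\ref{sec:review} recalls the MscaleDNN and its kernel. Section~\ref{sec:model} establishes the error model for tanh, and Section~\ref{sec:bias} analyzes the spectral bias for arbitrary scales. Section~\ref{sec:finite} treats finite networks, and Section~\ref{sec:end} concludes. An estimate for B-splines is proved in the appendix.

\section{The MscaleDNN and its tangent kernel}\label{sec:review}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\jb y=(1+|y|^2)^{1/2}$. A sub-network with $L\ge1$ hidden layers of width $N$ is given by
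\[
u^1=W^1y+b^1,\qquad u^{l+1}=N^{-1/2}W^{l+1}\sigma(u^l)+b^{l+1},\qquad F(y;\theta)=u^{L+1}\in\R .
\]
All parameters start as independent standard normal variables, and all are trained. The MscaleDNN with scales $\alpha_j>0$ and fixed weights $c_j>0$ is
\begin{equation}\label{net}
\cN(x;\theta)=\sum_{j=0}^sc_jF(\alpha_jx;\theta_j).
\end{equation}
The weights in \cite{Wang} are $c_j=\alpha_j^d$. The \emph{plain network} is the case $s=0$, $\alpha_0=c_0=1$. We subtract the output at the initial parameters $\theta^0$, so that the loss for a target $f$ is
\begin{equation}\label{loss}
J(\theta)=\tfrac12\|\cN(\cdot;\theta)-\cN(\cdot;\theta^0)-f\|^2 .
\end{equation}
The activation $\sigma$ is tanh, the ReLU $z_+$, or the $C^k$ B-spline
\begin{equation}\label{spline}
\sigma(z)=\sum_{i=0}^{k+2}(-1)^i\binom{k+2}{i}(z-i)_+^{k+1},\qquad k\ge1 .
\end{equation}
The spline is nonnegative and supported in $[0,k+2]$. The case $k=1$ is the activation preferred in \cite{LiuCaiXu}. For ReLU we put $k=0$. Constants $c,C>0$ may depend on $d$, $L$, $\sigma$ and on the other fixed data of a statement. They never depend on $s$, $\alpha_j$, $c_j$, the width, the frequency or the training time.

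We write the NTK recursion of \cite{Jacot} in terms of feature maps. Let $\phi_1(y)=(1,y)$. Given a Hilbert space valued map $\phi_l$, let $u_l$ be the centered Gaussian field with covariance $(\phi_l(y),\phi_l(y'))_{\mathcal H}$, and set
\[
\phi_{l+1}(y)=\big(1,\sigma(u_l(y))\big)\in\R\oplus L^2,\qquad \psi_l(y)=\sigma'(u_l(y))\in L^2 .
\]
Here $L^2$ refers to the probability space of $u_l$, and $\mathcal H$ denotes whichever feature space is in use. Thus $u_1=w\cdot y+b$ with $(w,b)$ standard normal. Every $u_l$ is the sum of a standard normal bias and an independent field. The infinite width NTK of \eqref{net} is $(\Phi(x),\Phi(x'))_{\mathcal H}$, where
\begin{equation}\label{feat}
\Psi=\bigoplus_{l=1}^{L+1}\phi_l\otimes\psi_l\otimes\dots\otimes\psi_L,\qquad \Phi(x)=\bigoplus_{j=0}^sc_j\Psi(\alpha_jx).
\end{equation}
Let $\cT$ be the integral operator on $L^2(\Omega)$ with this kernel. In the \emph{NTK model}, the output after $T$ gradient steps of size $\tau$ is
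\begin{equation}\label{gd}
f_T=f-(I-\tau\cT)^Tf .
\end{equation}
The step size is \emph{stable} if $0<\tau\le2/\|\cT\|$. Counting stable steps ensures that multiplying the kernel by a large number is not mistaken for faster learning. For complex targets, real and imaginary parts are trained separately.

\begin{lemma}\label{lem:gd}
For a stable step size, $f_T=(a,\Phi(\cdot))_{\mathcal H}$ for some $a$ with
\begin{equation}\label{gdlow}
\|\cT\|\,\nH a^2\le4T\|f\|^2 .
\end{equation}
If $\tau=1/\|\cT\|$, then for every $a$,
\begin{equation}\label{gdup}
\|f_T-f\|\le\|f-(a,\Phi(\cdot))_{\mathcal H}\|+(\|\cT\|/T)^{1/2}\nH a .
\end{equation}
\end{lemma}
\begin{proof}
Apply the spectral theorem with the bounds $(1-(1-t)^T)^2\le2Tt$ on $[0,2]$ and $t(1-t)^{2T}\le1/T$ on $[0,1]$.
\end{proof}

Put $\Pi=\psi_2\otimes\dots\otimes\psi_L$ and $M(y)=\prod_{l=2}^L\E\psi_l(y)$, with $\Pi=M=1$ if $L=1$. For each of our activations, $c\le M\le C$ on $\R^d$. Indeed, $M=2^{1-L}$ for ReLU. In the other cases the variance $v$ of $u_l(y)$, $l\ge2$, lies in $[1,1+\sup\sigma^2]$, and $\E\sigma'(u_l)=\E[u_l\sigma(u_l)]/v>0$. The function $M$ is smooth, because Gaussian averages depend smoothly on the variance. Pairing the first summand of $\Psi$ with $(1,0)\otimes m\otimes1\otimes\dots\otimes1$ shows that, for every square integrable $m(w,b)$,
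\begin{equation}\label{shallow}
M(y)\,\E[m(w,b)\sigma'(w\cdot y+b)]=(a,\Psi(y))_{\mathcal H}\quad\text{with}\quad\nH a^2=\E|m|^2 .
\end{equation}

\section{Error model of a deep tanh MscaleDNN}\label{sec:model}
In this section $\sigma=\tanh$. Let $D=x\cdot\nabla$ and $\alpha\ge1$. A \emph{word} $V$ of length $n\ge0$ is a product of $n$ operators from the list $\alpha^{-1}\partial_1,\dots,\alpha^{-1}\partial_d,D$. Define
\[
|v|_{\alpha,A}=\sup_{n\ge0}\ \sup_{V\text{ of length }n}\ \sup_{|x|<2}\frac{|Vv(x)|}{A^n\,n!^{3/2}},\qquad
\cE_{\alpha,A}(f,R)=\inf_v\Big\{\|f-v\|+\frac{|v|_{\alpha,A}}{R}\Big\}.
\]

\begin{theorem}[Error model]\label{thm:model}
Let $\sigma=\tanh$, $\tau=1/\|\cT\|$, $\alpha=\alpha_s=\max_j\alpha_j\ge1$ and $\rho=c_s(\sum_jc_j^2)^{-1/2}$. There is $A_0=A_0(d,L)$ with the following property. For each $A\ge A_0$ there are $C,\delta>0$ such that, for all $f\in L^2(\Omega)$ and $T\ge1$, the NTK model satisfies
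\begin{equation}\label{model}
\cE_{\alpha,A}(f,\alpha T)-CT^{-1/2}\|f\|\ \le\ \|f_T-f\|\ \le\ C\,\cE_{\alpha,A}\big(f,\rho\,\alpha^{-2d-1}T^{\delta}\big).
\end{equation}
\end{theorem}

Suppose that $1/\rho$ is polynomially bounded in $\alpha$. Then targets of unit norm are learned to each fixed accuracy in polynomially many steps if and only if they have approximations of each fixed accuracy with polynomially bounded $|v|_{\alpha,A}$.

The norm has a geometric meaning. In the variable $y=\alpha x$, the operators are $\partial_{y_i}$ and $y\cdot\nabla_y$. The sum of their squares has coefficient matrix $I+yy^{\rm T}$, which is the inverse metric of the hyperboloid model of hyperbolic space. In this metric, a wave vector $\xi$ at the point $x$ has length
\[
\big(|\xi|^2/\alpha^2+(x\cdot\xi)^2\big)^{1/2}.
\]
The usual scaling argument accounts for the first term. The second term does not depend on $\alpha$.

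\subsection{Regularity of the features}
For a word $V$ of length $n\ge1$, the chain rule reads
\begin{equation}\label{faa}
Vg(v)=\sum_{\pi}g^{(|\pi|)}(v)\prod_{S\in\pi}V_Sv .
\end{equation}
The sum is over the partitions $\pi$ of $\{1,\dots,n\}$, and $V_S$ is the subword indexed by $S$. Ordering the blocks of a partition gives
\begin{equation}\label{count}
\sum_\pi|\pi|!\le2^nn!,\qquad
\sum_\pi\Big(|\pi|!\prod_{S\in\pi}|S|!\Big)^{3/2}=n!\sum_{n_1+\dots+n_m=n}(m!\,n_1!\cdots n_m!)^{1/2}\le2^nn!^{3/2}.
\end{equation}
Here we used that $n$ has $2^{n-1}$ compositions into positive parts, and that $m!\,n_1!\cdots n_m!\le n!$ for each of them.

\begin{lemma}\label{lem:calc}
Let $A,B\ge1$. The following hold at each point, where $V$ runs over words and $n$ is the length of $V$.
\begin{enumerate}
\item[(a)] If $\nH{Vv},\nH{Vv'}\le A^nn!^{3/2}$ for $n\ge0$, then $\nH{V(v\otimes v')}\le(2A)^nn!^{3/2}$.
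\item[(b)] If $v$ is real, $|Vv|\le A^nn!^{3/2}$ for $n\ge1$, and $|g^{(m)}(v)|\le B^{m+1}m!^{3/2}$ for $m\ge0$, then $|Vg(v)|\le B(2AB)^nn!^{3/2}$.
\item[(c)] If $v$ is a centered Gaussian field, smooth in $L^2$, with $\|Vv\|_{L^2}\le A^nn!^{3/2}$ for $n\ge1$, and $\sup|g^{(m)}|\le B^{m+1}m!$ for $m\ge0$, then $\|Vg(v)\|_{L^2}\le B(6AB)^nn!^{3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Leibniz rule, and (b) follows from \eqref{faa} and \eqref{count}. In (c), $v$ is smooth in every $L^p$, $p<\infty$, so \eqref{faa} holds in $L^2$. By H\"older's inequality, a product of $m$ standard normal variables has $L^2$ norm at most $(2m)^{m/2}\le3^mm!^{1/2}$. Now use \eqref{count}.
\end{proof}

\begin{proposition}\label{prop:reg}
Let $V$ be a word of length $n$ in $\partial_{y_1},\dots,\partial_{y_d}$ and $D=y\cdot\nabla_y$. Uniformly on $\R^d$,
\begin{equation}\label{reg}
\nH{V\phi_{l+1}}+\nH{V\psi_l}+\nH{V\Pi}+|V(1/M)|+\jb y^{-1}\nH{V\Psi}\le C^{n+1}n!^{3/2},\qquad1\le l\le L .
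\end{equation}
Moreover,
\begin{equation}\label{first}
|D^n\sigma'(u_1)|\le C^{n+1}n!\,(1+|b|)^ne^{-|u_1|}.
\end{equation}
\end{proposition}
\begin{proof}
Apply Cauchy's estimate to $\tanh\mp1$ on the disc of radius $\jb z/4$ about a real point $z$. This gives
\[
|\sigma^{(m)}(z)|\le C^mm!\,\jb z^{-m}e^{-|z|},\qquad m\ge1 .
\]
By \eqref{key}, a nonempty word maps $u_1$ to $u_1-b$, to some $w_i$, or to $0$. Hence $|V_Su_1|\le\jb{u_1}(1+|b|+|w|)$, and $|w|$ can be omitted if $V=D^n$. Formulas \eqref{faa} and \eqref{count} now give \eqref{first} and
\[
|V\sigma(u_1)|+|V\sigma'(u_1)|\le C^{n+1}n!\,(1+|b|+|w|)^n .
\]
Since $\E(1+|b|+|w|)^{2n}\le C^nn!$, this bounds $\phi_2$ and $\psi_1$. We have $\|Vu_l\|_{L^2}=\nH{V\phi_l}$, so Lemma~\ref{lem:calc}(c) bounds the later layers by induction. Part (a) and $\nH{V\phi_1}\le\jb y$ bound $\Pi$ and $\Psi$. Finally, $M\ge c$ is a bounded linear functional of $\Pi$, so part (b) bounds $1/M$.
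\end{proof}

\subsection{Approximation by the features}
We next show that regular functions can be synthesized from the features at moderate cost. Fix a function $0\le\beta\le1$ on $\R$ that equals $1$ on $[-1,1]$, is supported in $(-2,2)$, and satisfies $|\beta^{(n)}|\le C^{n+1}n!^{3/2}$. Such cutoffs exist in every Gevrey class of order greater than one. We use the Fourier transform $\hat g(\xi)=\int g(x)e^{-\ri\xi\cdot x}dx$.

\begin{lemma}\label{lem:1d}
Let $g$ be supported in $[-2,2]$ with $|g^{(n)}|\le A^nn!^{3/2}$ for all $n\ge0$. Let $\kappa\ge16$ and $I=[\sqrt\kappa/4,\sqrt\kappa/2]$. There is a function $m_g$ on $I\times\R$, linear in $g$, such that
\[
|m_g(\lambda,q)|\le Ce^{C\kappa-\kappa q^2},\qquad
\sup_{p\in\R}\Big|g(p)-\int_I\int_\R m_g(\lambda,q)\sech^2(\lambda(p-q))\,dq\,d\lambda\Big|\le Ce^{-\kappa}.
\]
The constant $C$ depends only on $A$.
\end{lemma}
\begin{proof}
Put $G(p)=e^{\kappa p^2}g(p)$. Cauchy's estimate on unit discs gives $|G^{(n)}|\le e^{9\kappa}(A+1)^nn!^{3/2}$. Integrating by parts and optimizing over $n$, we obtain $|\hat G(\nu)|\le C\exp(9\kappa-2c|\nu|^{2/3})$. With $\nu_0=(10\kappa/c)^{3/2}$, the entire function
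\[
U(p)=\frac{e^{-\kappa p^2}}{2\pi}\int_{-\nu_0}^{\nu_0}\hat G(\nu)e^{\ri\nu p}d\nu
\]
satisfies $|U-g|\le Ce^{-\kappa}$ on $\R$. It also satisfies $|U(q+\ri t)|\le Ce^{C\kappa-\kappa q^2}$ for $|t|\le2\pi/\sqrt\kappa$.

The Fourier transform of $\lambda\sech^2(\lambda q)$ is $(\pi\nu/\lambda)/\sinh(\pi\nu/2\lambda)$. Its reciprocal is $\frac{\lambda}{2\pi}\int_{|t|\le\pi/2\lambda}e^{-\nu t}dt$. Hence, for each $\lambda\in I$,
\[
U(p)=\int_\R\Big(\frac{\lambda^2}{2\pi}\int_{|t|\le\pi/2\lambda}U(q+\ri t)\,dt\Big)\sech^2(\lambda(p-q))\,dq .
\]
Averaging this identity over $\lambda\in I$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $\alpha\ge1$, $|v|_{\alpha,A}\le1$ and $\kappa\ge16$. There is $m(w,b)$ such that
\[
(\E|m|^2)^{1/2}\le C\alpha^{2d}e^{C\kappa},\qquad
\sup_{x\in\Omega}\big|v(x)-M(\alpha x)\E[m\,\sigma'(\alpha w\cdot x+b)]\big|\le C\alpha^{2d}e^{-\kappa}.
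\]
The constant $C$ depends only on $d$, $L$ and $A$.
\end{proposition}
\begin{proof}
Put $\varphi(y)=\beta(|y|^2/\alpha^2)\,v(y/\alpha)/M(y)$. This function is supported in $|y|\le2\alpha$. By Lemma~\ref{lem:calc} and \eqref{reg}, $|V\varphi|\le C^{n+1}n!^{3/2}$ for all words in the $y$ variable. Fourier inversion in polar coordinates gives
\begin{equation}\label{radon}
\varphi(y)=\int_{S^{d-1}}\cR\varphi(\omega,\omega\cdot y)\,d\omega,\qquad
\cR\varphi(\omega,p):=\frac1{2(2\pi)^d}\int_\R\hat\varphi(\nu\omega)|\nu|^{d-1}e^{\ri\nu p}d\nu ,
\end{equation}
with counting measure on $S^0$ when $d=1$. We have $\partial_p\cR\varphi=\cR(\omega\cdot\nabla\varphi)$. Since $\cR$ commutes with dilations, we also have $p\,\partial_p\cR\varphi=\cR(D\varphi)$. Moreover, $\sup|\cR\varphi|$ is bounded by a constant times the $L^1$ norms of the derivatives of $\varphi$ of order at most $d+1$. Finally,
\begin{equation}\label{falling}
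p^n\partial_p^n=\prod_{i=0}^{n-1}(p\,\partial_p-i).
\end{equation}
In the expansion of this product, bound the factor $j!^{3/2}$ belonging to $(p\,\partial_p)^j$ by $n^{3j/2}$. The resulting sum is at most $(Cn^{3/2}+n)^n$, and $n^n\le e^nn!$. Together these facts give
\begin{equation}\label{symbol}
|\partial_p^n\cR\varphi(\omega,p)|\le\alpha^dC^{n+1}n!^{3/2}\max(1,|p|)^{-n}.
\end{equation}

Let $\beta_0=\beta$ and $\beta_i(p)=\beta(2^{-i}p)-\beta(2^{1-i}p)$ for $1\le i\le\lceil\log_2\alpha\rceil$. These functions sum to $1$ on $|p|\le\alpha$. Fix $i$ and put $\ell=2^i$. By \eqref{symbol}, Lemma~\ref{lem:1d} applies to
\[
g(p)=\beta_i(\ell p)\,\cR\varphi(\omega,\ell p)
\]
after division by $C\alpha^d$, uniformly in $i$ and $\omega$. Evaluate the resulting approximation at $p=\omega\cdot y/\ell$, integrate over $\omega$, and substitute
\[
w=\lambda\omega/\ell,\qquad b=-\lambda q,\qquad dw\,db=(\lambda/\ell)^d\,d\lambda\,d\omega\,dq .
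\]
Since $\sigma'=\sech^2$, we obtain a function $\E[m_i\sigma'(w\cdot y+b)]$ with
\[
\E|m_i|^2=C\iiint|m_g|^2(\ell/\lambda)^d\exp\Big(\frac{\lambda^2}{2\ell^2}+\frac{\lambda^2q^2}2\Big)\,dq\,d\lambda\,d\omega\le C\ell^d\alpha^{2d}e^{C\kappa}.
\]
Here we used $1\le\lambda^2\le\kappa/4$. Take $m=\sum_im_i$. Each $i$ contributes an error of at most $C\alpha^de^{-\kappa}$ on $|y|\le\alpha$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
The constant coordinate of $\phi_{L+1}$ gives a lower bound for $\|\cT\|$, and the trace gives an upper bound:
\begin{equation}\label{crude}
|\Omega|\sum_jc_j^2\le\|\cT\|\le C\alpha^2\sum_jc_j^2 .
\end{equation}
Since $\alpha_j\le\alpha$, it follows from \eqref{gdlow} and \eqref{reg} that, for $A\ge A_0$,
\begin{equation}\label{bern}
|f_T|_{\alpha,A}\le C\alpha T^{1/2}\|f\| .
\end{equation}
Taking $v=f_T$ in the definition of $\cE_{\alpha,A}$ proves the left inequality in \eqref{model}.

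For the right inequality, take any $v$ and realize its approximation from Proposition~\ref{prop:approx} in sub-network $s$, using \eqref{shallow}. Then \eqref{gdup} and \eqref{crude} give
\[
\|f_T-f\|\le\|f-v\|+C\alpha^{2d}\big(e^{-\kappa}+\alpha\rho^{-1}T^{-1/2}e^{C_1\kappa}\big)|v|_{\alpha,A}.
\]
Choose $\delta=1/(2C_1+2)$ and $\kappa=\max(16,\delta\log T)$.
\end{proof}

\subsection{Two cases in which scaling helps}
Both cases use the following observation. Let $g$ be homogeneous of degree $\gamma$, and let $V$ be a word of length $n$ containing $j$ partial derivatives. Then
\begin{equation}\label{homog}
Vg=t\,\alpha^{-j}\partial^jg,\qquad|t|\le(|\gamma|+n)^{n-j},
\end{equation}
where $\partial^j$ is a partial derivative of order $j$. If $\gamma=j=0<n$, then $t=0$.

\begin{corollary}[Singularity at the origin]
Consider the NTK model with $\sigma=\tanh$ and $\tau=1/\|\cT\|$. Let $f=|x|^\gamma Y(x/|x|)$, where $\gamma>-d/2$ and $Y$ is a polynomial. With $\alpha_j=2^j$, $c_j=\alpha_j^d$ and a suitable $s=O(\log T)$, we have $\|f_T-f\|\le CT^{-c}$. For the plain network, such a rate is possible only if $f\in C^\infty(\Omega)$.
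\end{corollary}
\begin{proof}
Let $\alpha=2^s$ and $v=(1-\beta(\alpha^2|x|^2))f$. Analyticity and homogeneity give $|\partial^jf|\le C^{j+1}j!\,|x|^{\gamma-j}$. By \eqref{homog} and Lemma~\ref{lem:calc}, $|v|_{\alpha,A}\le C\alpha^{d/2}$ for a sufficiently large fixed $A$. Since $\rho\ge1/2$, Theorem~\ref{thm:model} bounds the error by $C(\alpha^{-\gamma-d/2}+\alpha^{3d+1}T^{-\delta})$. Take $\alpha$ comparable to a small power of $T$.

Suppose that the plain network has an algebraic rate. Then $f_{2T}-f_T$ is $O(T^{-c})$ in $L^2(\Omega)$. By \eqref{bern} it is $O(T^{1/2})$ in every Sobolev space. By interpolation, the sequence $f_{2^i}$ converges in every Sobolev space.
\end{proof}

The \emph{lifted network} is the single sub-network $x\mapsto F(K(x,1);\theta)$, with input dimension $d+1$. Write $e_\xi(x)=e^{\ri\xi\cdot x}$.

\begin{corollary}[Lifted network]\label{cor:lift}
Let $\sigma=\tanh$, and fix $\varepsilon>0$ and a polynomial $Y$. Let $K\ge2$, $|\xi|\le K$ and $f=Ye_\xi$. There is $m$ with $\E|m|^2\le K^C$ such that
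\[
\big|f(x)-M(y)\E[m\,\sigma'(w\cdot y+b)]\big|\le\varepsilon\qquad\text{for }y=K(x,1),\ x\in\Omega .
\]
The NTK model of the lifted network, with $\tau=1/\|\cT\|$, reaches error $\varepsilon$ within $K^C$ steps.
\end{corollary}
\begin{proof}
For $(x',z)\in\R^{d+1}$ put $v=\beta(8z-4)\,Y(x'/z)\,e^{\ri\xi\cdot x'/z}$, and take $\alpha=2K$. On the support, $z\ge1/4$. By \eqref{homog}, each nonempty word maps $\xi\cdot x'/z$ and $x_i'/z$ to functions bounded by $C^nn!$ there. Lemma~\ref{lem:calc} gives $|v|_{\alpha,A}\le C$ for a fixed $A$. Apply Proposition~\ref{prop:approx} in dimension $d+1$ with $\kappa=C\log K$, and restrict to the points $(x,1)/2$. The last claim follows from \eqref{shallow}, \eqref{gdup} and $\|\cT\|\le CK^2$, after decreasing $\varepsilon$.
\end{proof}

\section{Spectral bias analysis for arbitrary scales}\label{sec:bias}
Let $T_\varepsilon(K)$ be the least $T$ such that the NTK model \eqref{gd} satisfies $\|f_T-f\|\le\varepsilon\|f\|$ for every $f=e_\xi$ with $|\xi|\le K$. Frequency uniform convergence would mean that $T_\varepsilon(K)$ stays bounded when the scales are chosen suitably for each $K$.

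\begin{theorem}\label{thm:main}
Fix $d$, $L$, $\sigma$ and $\varepsilon\in(0,1)$. For ReLU and B-splines, assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(d,k)>0$. There are $c,C,K_0>0$ such that the following bounds hold for $K\ge K_0$:
\[
\begin{array}{l|l|l}
\sigma&\text{every MscaleDNN, every stable }\tau&\text{plain network, }\tau=1/\|\cT\|\\ \hline
\rule{0pt}{14pt}\tanh&T_\varepsilon(K)\ge\exp(cK^{2/3})&T_\varepsilon(K)\le\exp(CK^{2/3})\\
\text{ReLU}&T_\varepsilon(K)\ge cK^{d+1}&T_\varepsilon(K)\le CK^{d+1}\\
C^k\text{ B-spline}&T_\varepsilon(K)\ge cK^{d+2k+1}/\ell_d&T_\varepsilon(K)\le CK^{d+2k+1}
\end{array}
\]
Here $\ell_2=\log(2+\max_j\alpha_j)$ and $\ell_d=1$ for $d\ne2$. In the lower bounds, $s$, $\alpha_j$, $c_j$ and $\tau$ may depend on $K$ in any way.
\end{theorem}

\subsection{The largest eigenvalue}
To allow arbitrarily large scales, we need a sharper bound than \eqref{crude}. Put $\mu(\alpha)=1+\alpha^2$ for ReLU. For the other activations put
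\[
\mu(\alpha)=1+\alpha^2\,\E(1+\alpha|w|)^{-2}.
\]
This quantity is $O(1+\alpha)$ for $d=1$, $O(\log(2+\alpha))$ for $d=2$, and $O(1)$ for $d\ge3$. Let $\Gamma=\sum_jc_j^2\mu(\alpha_j)$.

\begin{lemma}\label{lem:top}
We have $\|\cT\|\ge c\,\Gamma$ for tanh and ReLU, and $\|\cT\|\ge c\,\Gamma/\ell_d$ for B-splines.
\end{lemma}
\begin{proof}
Use $\|\cT\|\,\|g\|^2\ge\nH{\int_\Omega g\Phi}^2$. The choice $g=1$ gives $\|\cT\|\ge c\sum_jc_j^2$. This settles tanh for $d\ge3$ and B-splines for $d\ge2$.

Next take $g=x_i$. Keep only the coordinate $y_i$ of $\phi_1$, project $\Pi$ onto the constants, and sum over $i$. The result is
\[
\|\cT\|\ge c\sum_jc_j^2\alpha_j^2\,\E X_j^2,\qquad X_j=\int_\Omega|x|^2M(\alpha_jx)\,\sigma'(\alpha_jw\cdot x+b)\,dx .
\]
For ReLU, $\E X_j=c$, which suffices. For $d=1$, we have $X_j\ge c$ on the event $\alpha_j|w|\le1/8$, $b\in[1/4,1/2]$. This event has probability at least $c/(1+\alpha_j)$. For tanh and $d=2$, the integrand is nonnegative. Restricting it to the strip $|\alpha_jw\cdot x|\le1$ gives $X_j\ge c/(1+\alpha_j|w|)$ whenever $|b|\le1$.
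\end{proof}

\subsection{The tanh activation}
A \emph{window} is a real function $\chi$, compactly supported in $\Omega\cap\{|x_1|>r_0\}$ for some $r_0>0$, whose derivatives of order $n$ are bounded by $C^{n+1}n!^{3/2}$. Let $\partial_r$ denote the radial derivative.

\begin{lemma}\label{lem:osc}
Let $\chi$ be a window. Suppose that $\int_{r_0<|x|<1}|\partial_r^nv|\,dx\le BA^nn!^{3/2}$ for all $n\ge0$. Then
\[
|(v,\chi e^{\ri Kx_1})|\le CB\exp(-cK^{2/3}),\qquad K\ge1,
\]
where $c$ and $C$ depend only on $d$, $\chi$ and $A$.
\end{lemma}
\begin{proof}
In polar coordinates the phase is $Kr\omega_1$. On the support of $\chi$ we have $r\ge r_0$ and $|\omega_1|\ge r_0$. After $n$ integrations by parts in $r$, the Leibniz rule gives the bound $CB(C_1/K)^nn!^{3/2}$. Choose $n=\lfloor(K/(eC_1))^{2/3}\rfloor$.
\end{proof}

\begin{proposition}\label{prop:radial}
Let $\sigma=\tanh$ and let $\chi$ be a window. For every MscaleDNN, every stable step size and every $f\in L^2(\Omega)$, the NTK model satisfies
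\[
\|D^nf_T\|_{L^1(\Omega)}\le C^{n+1}n!^{3/2}\sqrt T\|f\|,\qquad|(f_T,\chi e^{\ri Kx_1})|\le C\sqrt T\exp(-cK^{2/3})\|f\|
\]
for all $n\ge0$ and $K\ge1$.
\end{proposition}
\begin{proof}
We claim that, for $|g|\le1$ and every $\alpha>0$,
\begin{equation}\label{dual}
\Big\|\int_\Omega g(x)(D^n\Psi)(\alpha x)\,dx\Big\|_{\mathcal H}^2\le C^{n+1}n!^3\mu(\alpha).
\end{equation}
For the summands $l\ge2$ of \eqref{feat}, this follows from \eqref{reg} and Lemma~\ref{lem:calc}(a). For $l=1$, the Leibniz rule produces $3^n$ terms $D^{n_1}\phi_1\otimes D^{n_2}\psi_1\otimes D^{n_3}\Pi$. Fix $(w,b)$ and use the triangle inequality in the other two factors. By \eqref{reg} and \eqref{first}, the integral of such a term has squared norm at most
\[
C^{n+1}n_2!^2\,n_3!^3\,\jb\alpha^2\,\E\Big[(1+|b|)^{2n_2}\Big(\int_\Omega e^{-|\alpha w\cdot x+b|}dx\Big)^2\Big].
\]
The inner integral is at most $C/(1+\alpha|w|)$, and $b$ is independent of $w$. This proves \eqref{dual}.

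Sum \eqref{dual} over the scales and take the supremum over $g$. We obtain
\[
\|D^n(a,\Phi)_{\mathcal H}\|_{L^1(\Omega)}\le C^{n+1}n!^{3/2}\,\Gamma^{1/2}\nH a .
\]
The first assertion follows from \eqref{gdlow} and Lemma~\ref{lem:top}. Since $D=r\partial_r$, identity \eqref{falling} gives a bound of the same form for $r^n\partial_r^nf_T$. The second assertion then follows from Lemma~\ref{lem:osc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for tanh]
Choose a window with $0\le\chi\le1$ and $\int\chi\ge(1+\varepsilon)|\Omega|/2$. Let $f=e^{\ri Kx_1}$. If $\|f_T-f\|\le\varepsilon\|f\|$, then $|(f_T,\chi f)|\ge(1-\varepsilon)|\Omega|/2$. Proposition~\ref{prop:radial} gives the lower bound.

For the upper bound take $\alpha=1$ and $|\xi|\le K$. By \eqref{faa}, $|Ve_\xi|\le\sum_\pi(2K)^{|\pi|}$ on $|x|<2$. The inequality $t^m\le m!^{3/2}\exp(\frac32t^{2/3})$ and \eqref{count} give $|e_\xi|_{1,A}\le\exp(CK^{2/3})$ for $A\ge2$. Now apply Theorem~\ref{thm:model} with $v=e_\xi$.
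\end{proof}

\subsection{The ReLU and B-spline activations}
For these activations we use $k$ radial derivatives and one radial difference. For $0<h\le1/4$, let $\Delta_hv(x)=v(e^hx)-v(x)$. Fix a smooth probability density $\zeta$ supported in $|x|\le1/4$, and let $S_h$ be convolution with $h^{-d}\zeta(\cdot/h)$. Define
\[
Pv=h^kS_h\Delta_hD^kv\qquad\text{on }\Omega'=\{|x|<1/2\}.
\]
The operators $D$ and $\Delta_h$ commute. Moving $D^k$ onto the convolution kernel shows that $P:L^2(\Omega)\to L^2(\Omega')$ is bounded uniformly in $h$.

\begin{lemma}\label{lem:P}
For ReLU and B-splines, $\int_{\Omega'}\nH{P\Phi}^2dx\le Ch^{2k+1}\Gamma$.
\end{lemma}
\begin{proof}
B-splines are treated in Appendix~\ref{app}. For ReLU we have $\nH{\phi_{l+1}}^2=1+\nH{\phi_l}^2/2$, so $\nH{\phi_l}$ is comparable to $\jb y$. Since ReLU is $1$-Lipschitz, $\nH{\Delta_h\phi_l}\le2h|y|$. The quantity $\nH{\Delta_h\psi_l}^2$ is the probability that $u_l(y)$ and $u_l(e^hy)$ have different signs. It equals the angle between $\phi_l(y)$ and $\phi_l(e^hy)$ divided by $\pi$, and is therefore at most $Ch$. Hence $\nH{\Delta_h\Psi(y)}^2\le Ch\jb y^2$, which gives the claim.
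\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for ReLU and B-splines]
Let $h=2/K$ and $K/2\le|\xi|\le K$, so that $\eta=h\xi$ satisfies $1\le|\eta|\le2$. Uniformly on $\Omega'$,
\[
Pe_\xi(x)=\hat\zeta(\eta)\,(\ri\eta\cdot x)^k\,(e^{\ri\eta\cdot x}-1)\,e_\xi(x)+O(h),\qquad|\hat\zeta(\eta)|\ge\cos\tfrac12 .
\]
Thus $(e_\xi,P^*Pe_\xi)\ge c$ for large $K$. Suppose that $f=e_\xi$ is learned to relative error $\varepsilon\le\varepsilon_0$ in $T$ steps. For sufficiently small $\varepsilon_0$, \eqref{gdlow} gives
\[
c\le|(f_T,P^*Pe_\xi)|^2\le\frac{CT}{\|\cT\|}\Big\|\int_\Omega(P^*P\Phi)(x)e^{-\ri\xi\cdot x}dx\Big\|_{\mathcal H}^2 .
\]
Integrate over $K/2\le|\xi|\le K$. Plancherel's identity and Lemma~\ref{lem:P} give
\[
cK^d\le CTK^{-2k-1}\,\Gamma/\|\cT\| .
\]
The lower bounds now follow from Lemma~\ref{lem:top}.

For the upper bounds, let $|\xi|\le K$. Put $\varphi=\beta(|x|^2)e_\xi/M$ and $g_\omega(p)=\beta(p)\cR\varphi(\omega,p)$. By \eqref{radon} and Plancherel's identity,
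\[
\int_{S^{d-1}}\|g_\omega^{(k+1)}\|_{L^2(\R)}^2\,d\omega\le C\|\varphi\|^2_{H^{k+(d+1)/2}(\R^d)}\le CK^{d+2k+1}.
\]
For each $\lambda\in[1,2]$, Taylor's formula gives
\[
g_\omega(p)=\frac1{k!\,\lambda^k}\int_{-2}^2g_\omega^{(k+1)}(q)\,\big(\lambda(p-q)\big)_+^k\,dq .
\]
For ReLU, $z_+^0=\sigma'(z)$. For B-splines, inverting the difference operator in \eqref{spline} and differentiating gives
\[
(k+1)z_+^k=\sum_{i\ge0}\binom{i+k+1}{k+1}\sigma'(z-i),
\]
and only $i\le6$ contributes when $|p|\le1$. Put $p=\omega\cdot x$, average over $\lambda$, and integrate over $\omega$. The parameters $(w,b)=(\lambda\omega,-\lambda q-i)$ stay in a fixed compact set on which $|w|\ge1$. Hence $\varphi=\E[m\,\sigma'(w\cdot x+b)]$ on $\Omega$, with $\E|m|^2\le CK^{d+2k+1}$. Now apply \eqref{shallow} and \eqref{gdup}.
\end{proof}

\section{Spectral bias of finite networks}\label{sec:finite}
We now drop the linearization and consider the gradient flow $d\theta/dt=-\nabla J(\theta)$, $\theta(0)=\theta^0$, of the loss \eqref{loss}. The lower bound below does not require a wide network. It also allows small weights $c_j$, such as the feature learning scaling $c_j=N^{-1/2}$.

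\begin{theorem}\label{thm:finite}
Let $\sigma=\tanh$, let $\chi\ne0$ be a window, and let $f=\chi(x)\cos(Kx_1)$ with $K\ge2$.
\begin{enumerate}
\item[(a)] Fix $L\ge1$, and let $Q\ge2$ be an upper bound for $N$, $s+1$ and all $\alpha_j$ and $c_j$. With probability at least $1-Q^{-1}-C(s+1)e^{-N}$, the MscaleDNN satisfies
\[
J(\theta(t))\ge J(\theta^0)-Q^C\exp(-cK^{2/3})\qquad\text{for }0\le t\le Q^{-C}\exp(cK^{2/3}).
\]
\item[(b)] Fix $\varepsilon\in(0,1)$ and let $L=1$. If $N\ge K^C$, then with probability at least $1-\varepsilon$ the lifted network satisfies $J(\theta(t))\le\varepsilon^2$ for all $t\ge K^C$.
\end{enumerate}
\end{theorem}

Note that $J(\theta^0)\to\|\chi\|^2/4$ as $K\to\infty$. Thus, on the event in (a), an MscaleDNN with $\log Q=o(K^{2/3})$ makes essentially no progress for a time $\exp(cK^{2/3}/2)$.

\begin{proof}
(a) We continue the network analytically along rays. Let $\Lambda=C_1\sqrt{\log Q}$ and $\vartheta=c_0/\Lambda$. The constant $c_0$ is chosen small, and then $C_1$ large. Consider the inputs $x=z\omega$, where $\omega\in S^{d-1}$ and $z$ lies in the sector
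\[
Z=\{z\in\mathbb C:\ |z|\le2,\ |\arg z|\le\vartheta\}.
\]
For $t>0$ put $U_t=\{u\in\mathbb C:|\operatorname{Im}u|\le t(1+|\operatorname{Re}u|)\}$. On $U_{1/4}$, tanh is holomorphic and bounded, and $|\tanh'u|\le Ce^{-|\operatorname{Re}u|}$.

Standard Gaussian bounds show that the following hold in all sub-networks, except with probability $(2Q)^{-1}+C(s+1)e^{-N}$. All initial parameters are at most $\Lambda$ in modulus, $|b^1|\le C\sqrt N$, and $\|W^l\|_{\rm op}\le C\sqrt N$ for $2\le l\le L$.

We claim that, except on a further event of probability $(2Q)^{-1}$, every hidden layer satisfies
\begin{equation}\label{strip}
u^l_i\in U_{1/8}\quad(1\le i\le N),\qquad|\operatorname{Im}\sigma(u^l)|\le C\vartheta\sqrt N\qquad\text{on }Z\times S^{d-1}.
\end{equation}
Here $C$ does not depend on $c_0$ or $C_1$. In the first layer, $u_i^1-b_i^1$ is a real multiple of $z$. Therefore
\[
|\operatorname{Im}u^1_i|\le2\vartheta(|\operatorname{Re}u_i^1|+|b_i^1|).
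\]
It follows that $u_i^1\in U_{1/8}$ and $|\operatorname{Im}\sigma(u_i^1)|\le C\vartheta(1+|b_i^1|)$. This proves \eqref{strip} for $l=1$.

Suppose that \eqref{strip} holds up to a layer $l<L$, and condition on these layers. At a fixed $(z,\omega)$, the variable $\operatorname{Im}u_i^{l+1}$ is centered Gaussian with standard deviation at most $C\vartheta$. Its modulus exceeds $C\vartheta\Lambda$ with probability at most $2e^{-\Lambda^2/2}$. Under the bounds on the parameters, $u^{l+1}$ is $CQ^2\Lambda$-Lipschitz in $(z,\omega)$. Take a net of mesh $\vartheta Q^{-2}$, with at most $(CQ^2/\vartheta)^{d+1}$ points. For large $C_1$, a union bound over the net, the neurons and the sub-networks gives
\[
|\operatorname{Im}u_i^{l+1}|\le C\vartheta\Lambda\le1/8\qquad\text{on }Z\times S^{d-1},
\]
except with probability $(2LQ)^{-1}$. The operator norm bound then gives
\[
|\operatorname{Im}\sigma(u^{l+1})|\le C|\operatorname{Im}u^{l+1}|\le C\vartheta\sqrt N .
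\]
This completes the induction.

Now let $|\theta-\theta^0|\le Q^{-C_2}$, with $C_2$ large. By induction over the layers, every hidden preactivation on $Z\times S^{d-1}$ changes by at most $1/16$, and so stays in $U_{1/4}$. Hence $z\mapsto\cN(z\omega;\theta)$ is holomorphic in the interior of $Z$ and bounded by $Q^C$. Cauchy's estimate on discs of radius $r_0\vartheta/2$ gives, for $r_0\le|x|\le1$,
\[
|\partial_r^n\cN(x;\theta)|\le Q^Cn!\,(C\Lambda)^n\le Q^Ce^{\Lambda^2/2}C^nn!^{3/2}.
\]
The factor $e^{\Lambda^2/2}$ is a power of $Q$. By Lemma~\ref{lem:osc},
\[
|(\cN(\cdot;\theta),f)|\le\eta:=Q^C\exp(-cK^{2/3})
\]
throughout this ball of parameters. Expanding the square in \eqref{loss} gives $J(\theta)\ge J(\theta^0)-2\eta$ on the ball. While the flow remains in it,
\[
|\theta(t)-\theta^0|^2\le t\int_0^t|\nabla J|^2=t\big(J(\theta^0)-J(\theta(t))\big)\le2t\eta .
\]
So the flow cannot leave the ball before time $Q^{-2C_2}/(2\eta)$. This proves (a).

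(b) Approximate $\chi$ uniformly by a polynomial. Since $M=1$, Corollary~\ref{cor:lift} gives a real $m$ with $\E m^2\le R^2$, $R=K^C$, such that
\[
\|f-\E[m\,\sigma'(w\cdot y+b)]\|\le\varepsilon/8,\qquad y=K(x,1).
\]
Define $\theta^*$ from $\theta^0$ by adding $N^{-1/2}W^2_i\,m(W^1_i,b^1_i)$ to each bias $b_i^1$. Then $\E|\theta^*-\theta^0|^2\le R^2$. The function $\nabla_\theta\cN(\cdot;\theta^0)\cdot(\theta^*-\theta^0)$ is an average of $N$ independent terms. It has mean $\E[m\,\sigma'(w\cdot y+b)]$ and variance at most $CR^2/N$ in $L^2(\Omega)$. If $N$ exceeds a large power of $K$, then with probability at least $1-\varepsilon$,
\[
|\theta^*-\theta^0|\le CR,\qquad\|\nabla_\theta\cN(\cdot;\theta^0)\cdot(\theta^*-\theta^0)-f\|\le\varepsilon/4,\qquad\max_i|W_i^2|\le N^{1/4}.
\]

Consider the ball $|\theta-\theta^*|\le|\theta^0-\theta^*|$. The Hessian of $\cN$ in $\theta$ is block diagonal over the neurons, and on this ball its norm is at most $CK^2(N^{1/4}+R)N^{-1/2}$. Write $e(\theta)=\cN(\cdot;\theta)-\cN(\cdot;\theta^0)-f$. For $N\ge K^C$, Taylor's formula gives
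\[
\|\nabla_\theta\cN(\cdot;\theta)\cdot(\theta-\theta^*)-e(\theta)\|\le\varepsilon/2
\]
on the ball. As long as $\|e\|\ge\varepsilon$, it follows that
\[
\frac d{dt}|\theta-\theta^*|^2\le-2\|e\|^2+\varepsilon\|e\|\le-\varepsilon^2 .
\]
Thus the flow stays in the ball until $\|e\|\le\varepsilon$, which happens by time $CR^2/\varepsilon^2$. The loss does not increase afterwards.
\end{proof}

\section{Conclusion and future work}\label{sec:end}
With standard Gaussian biases, the NTK explanation of the sine MscaleDNN does not extend to tanh, ReLU or the B-splines \eqref{spline}, at any fixed depth. Input scaling leaves the order of growth of the learning time for plane waves unchanged, up to a logarithm for B-splines in the plane. For tanh, the error is governed by regularity in a hyperbolic metric. This accounts for both the gain on a singularity at the origin and the absence of a gain on waves. The tanh barrier also holds for finite networks on wave packets, and it disappears when a constant coordinate is scaled along with the input.

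These results do not conflict with the gains reported in \cite{LiuCaiXu}, which were obtained with Adam at fixed frequencies. We treat only gradient descent and gradient flow, and we do not exclude an improvement of the constants, including the one in the exponent for tanh. Our finite width lower bound also uses the subtracted initial output and a purely oscillatory target. It remains open how scales affect the nonlinear training of general targets, and what they do under Adam. The sReLU activation of \cite{LiuCaiXu}, which is compactly supported but not $C^1$, is not covered here.

\appendix
\section{Radial increments of the B-spline features}\label{app}
We prove Lemma~\ref{lem:P} for the activation \eqref{spline}. It suffices to show, for each $\alpha>0$, that
\begin{equation}\label{goal}
\int_{\Omega'}\nH{S_h[(\Delta_hD^k\Psi)(\alpha\,\cdot)]}^2\,dx\le Ch\,\mu(\alpha).
\end{equation}
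The highest derivative of $\sigma$ that occurs is the step function $\sigma^{(k+1)}$, which jumps at the knots $0,\dots,k+2$. The chain rule remains valid in every $L^p$, $p<\infty$, because $\sigma^{(k)}$ is Lipschitz and $u_l(y)$ is almost surely not a knot.

\medskip\noindent\emph{Derivatives of the features.}
By \eqref{key}, the variables $D^j\sigma(u_1)$, $1\le j\le k+1$, and $D^j\sigma'(u_1)$, $0\le j\le k$, are bounded by $C(1+|b|)^j$. They vanish unless $u_1\in[0,k+2]$. Given $b$, this event has probability at most $C/\jb y$. Hence $\nH{\psi_1}\le C\jb y^{-1/2}$, and the following holds for $l=1$:
\begin{equation}\label{small}
\nH{D^j\phi_{l+1}}\le C\jb y^{-1/2}\quad(1\le j\le k+1),\qquad\nH{D^j\psi_l}\le C\jb y^{-1/2}\quad(1\le j\le k).
\end{equation}
The case of general $l$ follows by induction from \eqref{faa} and the equivalence of Gaussian $L^p$ norms.

\medskip\noindent\emph{Increments in the later layers.}
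We claim that
\begin{equation}\label{incr}
\nH{\Delta_hD^j\psi_l}^2\le Ch/\jb y,\qquad l\ge2,\quad0\le j\le k .
\end{equation}
For $j<k$, this follows by integrating \eqref{small} along the ray. For $j=k$, expand $D^k\psi_l$ by \eqref{faa}. The same integration handles every part of the increment except $(\Delta_h\sigma^{(k+1)}(u_l))(Du_l)^k$. This part vanishes unless $u_l$ lies within $|\Delta_hu_l|$ of a knot. The bias of $u_l$ has a bounded density, is independent of the rest of the field, and does not enter $Du_l$ or $\Delta_hu_l$. Integrating over it first bounds the second moment by
\[
C\,\E\big[|\Delta_hu_l|\,|Du_l|^{2k}\big]\le Ch\jb y^{-k-1/2}\le Ch/\jb y ,
\]
since $k\ge1$. This proves \eqref{incr}. By the Leibniz rule, \eqref{incr} also holds for $\Pi$, and the summands $l\ge2$ of $\Psi$ contribute at most $Ch$ to \eqref{goal}.

\medskip\noindent\emph{The first summand.}
The derivative $D^k(\phi_1\otimes\psi_1\otimes\Pi)$ is a sum of terms $X\otimes Y$, with $X=D^j(\phi_1\otimes\psi_1)$ and $Y=D^{k-j}\Pi$. Write
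\[
\Delta_h(X\otimes Y)=X\otimes\Delta_hY+\Delta_hX\otimes Y(e^h\,\cdot).
\]
We have $\nH X^2\le C\jb y$, so the first term has squared norm at most $Ch$ by \eqref{incr}.

For the second term, $\nH Y\le C$. Fix $(w,b)$ and put $y=\alpha x$. Along the radial segment from $y$ to $e^hy$, the function $X$ vanishes identically unless $x$ belongs to
\[
G=\{x\in\Omega:\ |\alpha w\cdot x|\le C(1+|b|)\}.
\]
Along this segment, $X$ and, away from the knots, $DX$ are bounded by $B:=C\jb\alpha(1+|b|)^{k+1}$. A knot can be crossed only if $x$ belongs to
\[
G'=\{x\in G:\ \alpha w\cdot x+b\text{ is within }2h|\alpha w\cdot x|\text{ of a knot}\}.
\]
Hence $|\Delta_hX|\le CB(h1_G+1_{G'})$. By the triangle inequality for fixed $(w,b)$, the contribution of the second term to \eqref{goal} is at most
\begin{equation}\label{slabs}
C\,\E\Big[B^2\big(h^2\|S_h1_G\|_{L^2}^2+\|S_h1_{G'}\|_{L^2}^2\big)\Big].
\end{equation}

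If $H\subset\Omega$ lies in a slab of thickness $t$, then
\[
\|S_h1_H\|_{L^2}^2\le\|S_h1_H\|_{L^\infty}|H|\le Ct^2/h .
\]
The set $G$ lies in a slab of thickness $t=C(1+|b|)/(1+\alpha|w|)$, so $h^2\|S_h1_G\|_{L^2}^2\le Cht^2$. If $\alpha|w|\ge1$, then $G'$ lies in $k+3$ slabs of thickness $Cht$, so $\|S_h1_{G'}\|_{L^2}^2\le Cht^2$ as well. If $\alpha|w|<1$, use $\|S_h1_{G'}\|_{L^2}^2\le|G'|$ instead. For fixed $x$ and $w$, the condition $x\in G'$ then confines $b$ to a bounded set of measure at most $Ch$. Therefore \eqref{slabs} is at most
\[
Ch\jb\alpha^2\,\E(1+\alpha|w|)^{-2}\le Ch\,\mu(\alpha).
\]
This proves \eqref{goal}. \qed

\end{document}
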